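# Descent and termination of the Nelder-Mead simplex algorithm on convex functions: the role of the reflection parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao and Han proved that Nelder-Mead expansions and contractions give sufficient descent on uniformly convex functions. Their theorem leaves out the reflections. We prove a descent inequality for every step, in every dimension $n\ge2$, when the objective is strongly convex with Lipschitz gradient and the reflection parameter $\alpha$ differs from 1. Its constant does not deteriorate with the dimension or the shape of the simplex, and has the optimal order $|1-\alpha|$ as $\alpha\to1$. For $\alpha\ne1$, without smoothness, we show that the simplex diameters tend to zero on strictly convex functions with bounded level sets, and we bound the time to meet the usual stopping test on uniformly convex functions. For the standard parameters we strengthen the Gao-Han inequality and find its best constant in the strongly convex case. For $\alpha=1$, the diameters tend to zero for almost every small perturbation of a strongly convex function within an explicit finite-dimensional family. We do not claim convergence to a minimizer.

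**Keywords** Nelder-Mead method · Sufficient descent · Reflection · Convex function · Iteration complexity

## 1 Introduction

The Nelder-Mead algorithm [11] tries to minimize $f:\mathbb R^n\to\mathbb R$ by comparing its values at the vertices of a simplex. Throughout, $n\ge2$, $N=n+1$, and the initial simplex is nondegenerate. We number the vertices of a simplex $\Delta$ so that the values $f_i=f(\mathbf x_i)$ satisfy

$$f_1\le f_2\le\dots\le f_{n+1}.\tag{1.1}$$

Ties may be broken in any way. The candidates to replace $\mathbf x_{n+1}$ lie on the line

$$\mathbf x(t)=\bar{\mathbf x}+t\mathbf d,\qquad \bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i,\qquad \mathbf d=\bar{\mathbf x}-\mathbf x_{n+1}.$$

The parameters are $\alpha>0$, $\beta>1$ and $\gamma,\gamma',\delta\in(0,1)$.

**One iteration**

1. **Sort.** Arrange (1.1) and compute $f_r=f(\mathbf x(\alpha))$.
2. **Reflection.** If $f_1\le f_r<f_n$, accept $\mathbf x(\alpha)$.
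3. **Expansion.** If $f_r<f_1$, accept $\mathbf x(\alpha\beta)$ when its value is below $f_r$, and accept $\mathbf x(\alpha)$ otherwise.
4. **Outside contraction.** If $f_n\le f_r<f_{n+1}$, accept $\mathbf x(\alpha\gamma)$ when its value is at most $f_r$.
5. **Inside contraction.** If $f_r\ge f_{n+1}$, accept $\mathbf x(-\gamma')$ when its value is below $f_{n+1}$.
6. **Shrink.** If nothing was accepted, move each $\mathbf x_i$ to $\mathbf x_1+\delta(\mathbf x_i-\mathbf x_1)$.

An accepted point replaces $\mathbf x_{n+1}$. Every step that accepts $\mathbf x(\alpha)$ is called a reflection. We write $\Delta^+$ for the next simplex and $\Delta_0,\Delta_1,\dots$ for the iterates.

Lagarias et al. [8] take $\gamma'=\gamma$. The formula printed in [3] has $\gamma'=\alpha\gamma$, which we cover when $\alpha\gamma<1$. The standard parameters are $\alpha=1$, $\beta=2$, $\gamma=\gamma'=\delta=1/2$.

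For these parameters and $n=2$, the diameters $D(\Delta_k)$ tend to zero on strictly convex functions with bounded level sets [8]. McKinnon [10] showed that the simplices may nevertheless converge to a nonminimizer. Lagarias, Poonen and Wright [9] proved convergence to the minimizer for $n=2$ when expansions are omitted and $f\in C^2$ has positive definite Hessian and bounded level sets. Galántai [2] gave a conditional convergence theorem based on matrix products and verified its key assumption for $n\le8$. Other guarantees concern modified algorithms [7, 13, 15]. Cao, Hu and Wang [1] obtained complexity bounds for a method that keeps the simplex regular and imposes a sufficient decrease test. The effect of the dimension is studied in [5].

The closest result to ours is Theorem 2.1 of Gao and Han [3]. Put $F(\Delta)=\sum_i f_i$. For the standard parameters and a uniformly convex $f$ with modulus $\rho$, they proved that expansions and contractions satisfy

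$$F(\Delta)-F(\Delta^+)\ge\frac{n-1}{2n^2}\,\rho\Big(\frac12D(\Delta)\Big).\tag{1.2}$$

Since reflections are not covered, (1.2) gives no bound on the number of iterations. To conclude that $D(\Delta_k)\to0$, they assume that infinitely many steps are not reflections. They conjecture that this always holds for convex functions with bounded level sets.

In this paper we extend the descent property to reflections. We add to $F$ a multiple of the scatter of the vertices, which changes strictly monotonically under reflections whenever $\alpha\ne1$. Section 2 sharpens (1.2), proves the inequality for all steps on smooth strongly convex functions (Theorem 2.3), and then treats nonsmooth convex functions. Section 3 shows that the restriction $\alpha\ne1$ is necessary for such an inequality, and gives a generic substitute for $\alpha=1$. Section 4 derives termination bounds for $\alpha\neq1$. None of these results requires restarts, extra acceptance tests or control of the simplex shape.

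## 2 A sufficient descent property that includes the reflection steps

As in [3], $f$ is *uniformly convex* with modulus $\rho$ if $\rho$ is strictly increasing, $\rho(0)=0$, and

$$f(t\mathbf x+(1-t)\mathbf y)\le tf(\mathbf x)+(1-t)f(\mathbf y)-t(1-t)\rho(\|\mathbf x-\mathbf y\|)$$

for all $\mathbf x,\mathbf y$ and $0<t<1$. Such a function is strictly convex and has bounded level sets. It is *$\mu$-strongly convex* if we can take $\rho(t)=\mu t^2/2$. We write $f_*=\min f$.

Let $\mathbf c=\mathbf x(-1/N)$ be the centroid of all $N$ vertices. Define the *depth* and the *scatter* of $\Delta$ by

$$H(\Delta)=f_{n+1}-f(\mathbf c),\qquad S(\Delta)=\sum_{i=1}^N\|\mathbf x_i-\mathbf c\|^2 .$$

We will measure descent by $H$, because it controls both the range of the values and the size of the simplex. Indeed, for convex $f$ the quantity $J=F-Nf(\mathbf c)$ is nonnegative, and

$$NH=\sum_i(f_{n+1}-f_i)+J\ge f_{n+1}-f_1+J.\tag{2.1}$$

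Suppose that $f$ is uniformly convex, and let $\bar\rho$ be the average of $\rho(\|\mathbf x_i-\mathbf x_j\|)$ over all edges. Then

$$J\ge\max\Big\{\frac12\rho(D),\ 2\rho(D/2),\ \frac n4\bar\rho\Big\}.\tag{2.2}$$

To see this, replace the ends $\mathbf x,\mathbf y$ of a longest edge by two copies of their midpoint. Jensen's inequality gives $J\ge f(\mathbf x)+f(\mathbf y)-2f((\mathbf x+\mathbf y)/2)\ge\rho(D)/2$. Cutting the edge into four equal parts expresses this second difference as a sum of three second differences with weights $1,2,1$, each at least $\rho(D/2)/2$. The third bound follows by applying convexity, and then uniform convexity, to $\mathbf c=N^{-2}\sum_{i,j}(\mathbf x_i+\mathbf x_j)/2$.

If $f$ is $\mu$-strongly convex, Jensen's inequality for $f-\frac\mu2\|\cdot\|^2$ and the bound $D^2\le2S$ give

$$J\ge\frac\mu2S\ge\frac\mu4D^2.\tag{2.3}$$

Finally, put $V=\frac1n\sum_{i\le n}\|\mathbf x_i-\bar{\mathbf x}\|^2$. If $\mathbf x_{n+1}$ is replaced by $\mathbf x(t)$, expanding the squares gives

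$$S(\Delta)=nV+\frac nN\|\mathbf d\|^2,\qquad S(\Delta^+)-S(\Delta)=\frac nN(t^2-1)\|\mathbf d\|^2.\tag{2.4}$$

These identities hold in each coordinate and for degenerate configurations too. The second is the classical energy identity for relaxation methods (see [12]), with relaxation factor $1+t$.

**Theorem 2.1** *Let $f$ be convex, and set*

$$\theta=\min\Big\{N\gamma',\ 1-\gamma',\ (1-\gamma)\frac{\alpha N}{\alpha N+1}\Big\}.$$

*A shrink can occur only when $H(\Delta)=0$. Every expansion or contraction satisfies*

$$F(\Delta)-F(\Delta^+)\ge\theta H(\Delta).\tag{2.5}$$

*For the standard parameters and uniformly convex $f$, these steps satisfy*

$$F(\Delta)-F(\Delta^+)\ge\max\Big\{\frac{\rho(D)}{4(n+2)},\ \frac{\rho(D/2)}{n+2},\ \frac{\bar\rho}{16}\Big\}.\tag{2.6}$$

*If moreover $\rho(t)=\mu t^2/2$, the decrease is at least $\rho(D)/(4n)$.*

*Proof* The function $\psi(t)=f_{n+1}-f(\mathbf x(t))$ is concave, with

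$$\psi(-1)=0,\qquad\psi(-1/N)=H,\qquad\psi(0)\ge f_{n+1}-f_n\ge0.$$

Accepting $\mathbf x(t)$ decreases $F$ by $\psi(t)$.

Concavity on $[-1,-1/N]$ or on $[-1/N,0]$ gives $\psi(-\gamma')\ge\min\{1-\gamma',N\gamma'\}H$. Thus an attempted inside contraction is accepted when $H>0$, and it satisfies (2.5).

When an outside contraction is attempted, $\psi(0)\ge\psi(\alpha)>0$. Hence $\psi(\alpha\gamma)\ge\psi(\alpha)$, and the point is accepted. Concavity on $[-1/N,\alpha]$ gives

$$\psi(\alpha\gamma)\ge\frac{\alpha(1-\gamma)}{\alpha+1/N}H.$$

At an expansion, $\psi(\alpha\beta)>\psi(\alpha)$. So $\psi$ increases on $(-\infty,\alpha]$, and $\psi(\alpha\beta)\ge H$. This proves (2.5) and the assertion about shrinks.

For the standard parameters $\theta=N/(2(n+2))$, so (2.6) follows from (2.1) and (2.2).

If $f$ is $\mu$-strongly convex, then $\psi(0)\ge\mu V/2$, and for $a<t<b$,

$$\psi(t)\ge\frac{b-t}{b-a}\psi(a)+\frac{t-a}{b-a}\psi(b)+\frac\mu2(t-a)(b-t)\|\mathbf d\|^2.\tag{2.7}$$

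Take $(a,t,b)=(-1,-\frac12,0)$ for a standard inside contraction. For the other two steps take $(0,\frac12,1)$, noting that $\psi(2)\ge\psi(\frac12)$ at an expansion. By (2.4), the decrease in each case is at least

$$\frac\mu4V+\frac\mu8\|\mathbf d\|^2\ge\frac{\mu S}{4n}\ge\frac{\mu D^2}{8n}.\qquad\square$$

The second term of (2.6) already exceeds the right side of (1.2). The third removes the factor $1/n$ when, for example, the simplex is regular. In a bound that uses only the diameter, that factor cannot be avoided.

**Example 2.2** Let $h>0$ be small. Take $\mathbf x_1=\mathbf e_1$, $\mathbf x_2=-\mathbf e_1$, $\mathbf x_j=h\mathbf e_{j-1}$ for $3\le j\le n$, and $\mathbf x_{n+1}=\bar{\mathbf x}+h\mathbf e_n$. With $V$ as above, the function

$$f(\xi)=\|\xi\|^2+\frac{1-h^2}{h}\sum_{j=2}^{n-1}\xi_j+\frac Vh|\xi_n|$$

has modulus $\rho(t)=t^2$. We have $f_1=\dots=f_n=1$ and $f(\mathbf x(t))=1-V+V|t|+h^2t^2$. The standard method makes an inside contraction and decreases $F$ by $V/2+3h^2/4$. As $h\to0$ this tends to $1/n$, while $D=2$. Thus $1/(4n)$ is the best constant for strongly convex functions in every dimension.

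We now state the main result.

**Theorem 2.3** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\alpha\ne1$. Define*

$$K=\max\Big\{\frac{1+\gamma'}{\gamma'},\ \frac{|1-\alpha\gamma|}{\alpha(1-\gamma)},\ \frac{|1-\alpha\beta|}{1+\alpha}\Big\},\qquad \omega=\min\Big\{\frac\theta2,\ \frac{\mu|1-\alpha|}{2KL}\Big\},$$

$$\Phi(\Delta)=F(\Delta)+\operatorname{sign}(1-\alpha)\frac{\mu}{4K}S(\Delta).$$

*Then every step satisfies*

$$\Phi(\Delta)-\Phi(\Delta^+)\ge\omega H(\Delta).\tag{2.8}$$

*Consequently,*

$$\sum_{k=0}^\infty H(\Delta_k)\le\frac5{4\omega}\big(F(\Delta_0)-Nf_*\big).\tag{2.9}$$

For fixed parameters and fixed $L/\mu$, the constant $\omega$ is nondecreasing in $n$.

*Proof* Since $H>0$, there are no shrinks. Write $r=F(\Delta)-F(\Delta^+)$ and $s=\|\mathbf d\|^2$.

For an inside contraction, (2.7) on $[-1,0]$ gives

$$r\ge\tfrac\mu2\gamma'(1-\gamma')s.$$

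For an outside contraction, (2.7) on $[-1,\alpha]$ gives

$$r\ge\tfrac\mu2(1+\alpha\gamma)\alpha(1-\gamma)s.$$

For an expansion, (2.7) on $[-1,\alpha\beta]$ gives

$$r>\psi(\alpha)\ge\frac{1+\alpha}{1+\alpha\beta}\,r+\frac\mu2(1+\alpha)(\alpha\beta-\alpha)s,$$

so that $r\ge\frac\mu2(1+\alpha)(1+\alpha\beta)s$.

In all three cases the accepted value of $t$ satisfies $|t^2-1|s\le2Kr/\mu$. By (2.4) and (2.5),

$$\Phi(\Delta)-\Phi(\Delta^+)\ge r-\frac\mu{4K}|t^2-1|s\ge\frac r2\ge\frac\theta2H.$$

For a reflection, $r=\psi(\alpha)>0$. The sign in the definition of $\Phi$ was chosen so that

$$\Phi(\Delta)-\Phi(\Delta^+)=r+\frac\mu{4K}\,\frac nN\,|1-\alpha^2|\,s.\tag{2.10}$$

Because the gradient is Lipschitz, the reverse of (2.7) holds with $L$ in place of $\mu$. Taking $(a,t,b)=(-1,-1/N,\alpha)$ gives

$$H\le\psi(\alpha)+\frac L2\,\frac nN\,(1+\alpha)s.\tag{2.11}$$

Multiplying (2.11) by $\omega$ and comparing with (2.10) proves (2.8).

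Finally, $K>2$ and (2.3) give $\mu S/(4K)\le J/4\le(F-Nf_*)/4$. Therefore $0\le\Phi-Nf_*\le\frac54(F-Nf_*)$, and summing (2.8) proves (2.9). $\square$

By (2.9), the depth falls to $\varepsilon$ within $O(1/\varepsilon)$ iterations. In fixed dimension, both smoothness and strong convexity can be dropped at the cost of logarithmic factors.

**Theorem 2.4** *Let $f$ be convex with bounded level sets, let $\alpha\ne1$, and put $a=\min\{\alpha,1/\alpha\}$. Let $f^0$ be the largest vertex value of $\Delta_0$. Let $R$ be the diameter of $X=\{f\le f^0\}$, and let $G>0$ be a Lipschitz constant of $f$ on $X$. For $0<\varepsilon<GR$, set*

$$m=1+\Big\lceil\frac{N^3}{4(1-a^2)}\log\frac{nG^2R^2}{\varepsilon^2}\Big\rceil .$$

*Then $H(\Delta_k)\le\varepsilon$ for some*

$$k\le2m^n\Big(1+\frac{N(f^0-f_*)}{\theta\varepsilon}\Big)=O\big(\varepsilon^{-1}\log^n(1/\varepsilon)\big).$$

The proof rests on the following claim. It is closely related to the root-exponential decay of displacements that Güntürk and Thao [4] proved for products of relaxed projections. We give a direct argument with explicit constants.

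**Claim 2.5** *Let $\alpha\ne1$, let $m\ge1$ be an integer, and put $q=1-4(1-a^2)/N^3$. Consider $2m^n$ consecutive reflections whose simplices all have scatter at most $S_{\max}$. One of these steps satisfies $\frac nN\|\mathbf d\|^2\le q^{m-1}S_{\max}$.*

*Proof of Theorem 2.4* All simplices lie in $X$. Hence $S=\frac1N\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2\le nR^2$ and $H\le G\frac nN\|\mathbf d\|$. By the claim, any $2m^n$ consecutive reflections include one with

$$H^2\le nG^2R^2q^{m-1}\le\varepsilon^2.$$

So, as long as $H>\varepsilon$, each run of reflections has fewer than $2m^n$ steps. By Theorem 2.1, in that period there are no shrinks and at most $N(f^0-f_*)/(\theta\varepsilon)$ expansions and contractions. Counting these steps and the runs that they separate gives the bound. $\square$

*Proof of the claim* Give the vertices permanent labels, each new vertex inheriting the label of the one it replaces. The labels of the moving vertices form a word. Adjacent letters differ, because a reflected vertex has value below $f_n$ and is not the next worst vertex.

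We first show that this word contains $m$ consecutive nonempty blocks that all use the same set of letters. We prove this for words of length $2m^{j-1}$ with at most $j$ letters and no equal neighbors, by induction on $j\ge2$. Cut the word into $m$ blocks of equal length. If they all use the same letters, as they must when $j=2$, we are done. Otherwise some block uses at most $j-1$ letters, and the induction hypothesis applies to it. Take $j=N$, and let $B$ be the common set of letters.

Suppose that $\alpha<1$. The vertices with labels outside $B$, if there are any, stay fixed during the $m$ blocks. Replace each of them by their common centroid. This changes none of the vectors $\mathbf d$ in these blocks and does not increase the scatter. We show that each block multiplies the modified scatter by at most $q$.

By (2.4), it suffices to treat one coordinate, whose scatter never increases. At the start of the block, let its $N$ values span an interval $I$ of length $\ell$. Their scatter is at most $N\ell^2/4$, and we may assume $\ell>0$. Choose a label at each end of $I$. At least one of the two lies in $B$, since the labels outside $B$ share a single value. That label moves during the block.

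Some step of the block has $|d|\ge\ell/n$. Suppose not. Until one of the two chosen labels moves, the average $\bar x$ includes both ends of $I$. Inductively, $\bar x$ lies in $I$ at distance at least $\ell/n$ from both ends, and the new value $\bar x+\alpha d$ stays in $I$. When the first chosen label moves, $\bar x$ still includes the opposite end. Then $|d|\ge\ell/n$, a contradiction.

By (2.4), this step lowers the scatter by at least $(1-\alpha^2)\ell^2/(nN)$. This gives the factor $q$. At the first step of the last block, the first identity in (2.4) now yields $\frac nN\|\mathbf d\|^2\le q^{m-1}S_{\max}$.

If $\alpha>1$, read the run backwards. Each step becomes a reflection with parameter $1/\alpha$ and direction $-\alpha\mathbf d$. The argument used only the update formula and the fact that adjacent letters differ, so it applies to the reversed run. Since $\|\mathbf d\|\le\|\alpha\mathbf d\|$, the claim follows. $\square$

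**Corollary 2.6** *Let $f$ be convex with bounded level sets.*

(i) *If $\alpha\ne1$, all $N$ sorted vertex values converge to the same limit.*

(ii) *If $f$ is strictly convex and $\alpha\ne1$, then $D(\Delta_k)\to0$. For strictly convex $f$ and $\alpha=1$, the same holds provided infinitely many steps are not reflections.*

*Proof* No step increases any of the sorted values; for a shrink this follows from convexity. Hence they all converge. If $\alpha\ne1$, Theorem 2.4 can be applied from any iterate, so $\liminf H(\Delta_k)=0$. Now (2.1) gives (i).

For (ii), there are no shrinks. The function $H$ is continuous on the compact set $X^N$ and vanishes only when all vertices coincide. Therefore $S\to0$ along every subsequence on which $H\to0$. By (2.4), $S$ is monotone during each run of reflections.

If all sufficiently late steps are reflections, then $\alpha\ne1$. In this case $S(\Delta_k)$ is eventually monotone with lower limit 0, so it tends to 0.

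Otherwise, let $k_1<k_2<\cdots$ index the steps that are not reflections. By (2.5), $\sum_jH(\Delta_{k_j})<\infty$, so $S(\Delta_{k_j})\to0$. By (2.4),

$$S(\Delta_{k_j+1})\le\max\{1,\alpha\beta\}^2S(\Delta_{k_j})\to0.$$

For $k_j<k\le k_{j+1}$, the value $S(\Delta_k)$ lies between $S(\Delta_{k_j+1})$ and $S(\Delta_{k_{j+1}})$. Thus $S(\Delta_k)\to0$, and $D^2\le2S$ completes the proof. $\square$

For $\alpha\ne1$, this removes the assumption on the steps from [3, Corollary 2.2]. When $\alpha>1$, an infinite run of reflections can also be excluded by noting that each reflection multiplies the volume by $\alpha$ [8]. The resulting bound depends on the initial volume, however, and that argument does not apply to $\alpha<1$.

## 3 Why the reflection parameter 1 is exceptional

The constant in Theorem 2.3 vanishes as $\alpha\to1$. This is unavoidable even for the simplest objective.

**Proposition 3.1** *There are absolute constants $c_0,\tau_0>0$ with the following property. Let $f(\mathbf x)=\|\mathbf x\|^2$, $0<\tau\le\tau_0$ and $|1-\alpha|\le\tau$. For every $n\ge2$, there is a nondegenerate simplex in the ball $\|\mathbf x\|\le2$ from which the method begins with at least $c_0N/\tau$ reflections, each having $H\ge S/N\ge c_0$.*

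*Proof* We construct simplices $\Delta_k$ with vertices $\mathbf u_k,\dots,\mathbf u_{k+n}$, where

$$\mathbf u_{k+N}=\frac{1+\alpha}n\sum_{j=1}^n\mathbf u_{k+j}-\alpha\mathbf u_k.\tag{3.1}$$

We allow them to be degenerate at first. The characteristic polynomial of (3.1) is

$$P(z)=z^N-\frac{1+\alpha}n\sum_{j=1}^nz^j+\alpha=\frac{z-1}n\sum_{j=0}^n\big(j-\alpha(n-j)\big)z^j.$$

It has a nonzero root $\lambda$ with $\operatorname{Re}\lambda\le0$. For $n\ge3$, this holds because the roots of $P(z)/(z-1)$ sum to $(1+\alpha)/n-1\le0$. For $n=2$ we choose a negative real root, which exists since $P(0)>0$.

Let $S_\lambda$ be the scatter of $1,\lambda,\dots,\lambda^n$ in $\mathbb C$. Since $|1-\lambda|^2\ge1+|\lambda|^2$,

$$4S_\lambda\ge\sum_{j=0}^{n-1}|\lambda^{j+1}-\lambda^j|^2\ge\sum_{j=0}^n|\lambda|^{2j}.\tag{3.2}$$

Apply (2.4) to the replacement of $1$ by $\lambda^N$. Here $d=(\lambda^N-1)/(1+\alpha)$, and the new scatter is $|\lambda|^2S_\lambda$. With (3.2), we obtain

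$$\big||\lambda|^{2N}-1\big|\le4|1-\alpha|\,(1+|\lambda|^N)^2.\tag{3.3}$$

Hence $\log|\lambda|=O(\tau/N)$, with an absolute constant, for small $\tau_0$.

Next we find a monotone solution. By the factorization of $P$, a real sequence with differences proportional to $\nu^k$ solves (3.1) if $\sum_j(j-\alpha(n-j))\nu^j=0$. Write $\nu=e^{\xi/n}$. The condition says that the mean of $j/n$, under weights proportional to $e^{\xi j/n}$, equals $\alpha/(1+\alpha)$. This mean is $1/2$ at $\xi=0$. Its derivative is the corresponding variance, which is at least $e^{-|\xi|}/12$. So there is a solution with $\xi=O(\tau)$.

Choose an absolute constant $A\ge1$ such that $|\log|\lambda|^2|$ and $|\log\nu|$ are at most $h=A\tau/N$. Decrease $\tau_0$ so that $A\tau_0\le1/200$. Set

$$y_k=1-2h\sum_{j=0}^{k-1}\nu^j,\qquad\mathbf u_k=(\lambda^k,y_k,0,\dots,0),$$

where $\lambda^k$ occupies two real coordinates if $n\ge3$ and one if $n=2$. For indices up to $1/(100h)$, we have $|\lambda|^{2k},\nu^k\in[e^{-0.01},e^{0.01}]$ and $y_k\in[0.97,1]$. Within this range it follows that

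$$2h\le f(\mathbf u_k)-f(\mathbf u_{k+1})\le6h.$$

Now let $k+N\le1/(100h)$. Then $\mathbf u_k$ is the unique worst vertex of $\Delta_k$, and its reflection $\mathbf u_{k+N}$ is better than every vertex. Moreover $\psi(\alpha)\le6Nh\le0.03$. By (2.1), (2.3) and (3.2), $H\ge S/N\ge0.24$. Inequality (2.11) with $L=2$ then gives $(1+\alpha)\|\mathbf d\|^2\ge0.21$.

Since $\psi$ is quadratic and $\psi(-1)=0$, we have

$$\psi'(t)=\frac{\psi(t)}{1+t}-(1+t)\|\mathbf d\|^2\qquad(t>-1).\tag{3.4}$$

Thus $\psi'(\alpha)<0$, the expansion point is rejected, and the step is a reflection.

There are at least $N/(200A\tau)$ such indices $k$, and $\|\mathbf u_k\|^2\le2$ throughout. The finitely many comparisons involved are strict. They therefore persist after a small perturbation that makes $\Delta_0$ nondegenerate. $\square$

For $\alpha\ne1$ near 1, the choice $\tau=|1-\alpha|$ gives

$$\sum_kH(\Delta_k)\ge\frac{c_0^2}{4|1-\alpha|}\big(F(\Delta_0)-Nf_*\big).$$

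So for fixed $\beta,\gamma,\gamma'$ and $L=\mu$, the bound (2.9) has the correct order in $n$ and $|1-\alpha|$ simultaneously.

For $\alpha=1$, we may let $\tau\to0$. The runs become arbitrarily long, while the depth and the diameter stay bounded away from zero. Hence no functional that is bounded on the simplices in this ball can decrease at every step by a positive nondecreasing function of $H$ or of $D$. Long runs of reflections also appear in [3, Example 2.3]. There the simplex is regular, but the objective changes with the length of the run.

For $\alpha=1$, a weaker descent property survives for almost every objective. It concerns blocks of reflections and involves the volume. Let $M=nN+1$, let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $M$, and put

$$f_p(\mathbf x)=f(\mathbf x)+e^{-\|\mathbf x\|^2}p(\mathbf x),\qquad p\in\mathcal P.$$

The proof below adapts the interpolation and covering argument used in the theory of prevalence [6, 14].

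**Theorem 3.2** *Let $f$ be locally Lipschitz and $\alpha=1$. For Lebesgue almost every $p\in\mathcal P$ and every ball $B\subset\mathbb R^n$, there is $c>0$ with the following property. If the method applied to $f_p$ passes through nondegenerate simplices $\Delta_0,\dots,\Delta_M\subset B$ by reflections, then*

$$F(\Delta_0)-F(\Delta_M)\ge c\operatorname{vol}(\Delta_0)^{M^2+1},$$

*where $F$ is formed from $f_p$.*

*Proof* Let $\mathbf w_j$ be the worst vertex of $\Delta_j$. These $M+1$ points are distinct. Indeed, for $i<j$, either $\mathbf w_j$ is a vertex of $\Delta_i$ other than $\mathbf w_i$, or it was created later with a value below $f_p(\mathbf w_i)$. As no sorted value increases,

$$F(\Delta_0)-F(\Delta_M)\ge W_p(\Delta_0):=\max_j|f_p(\mathbf w_j)-f_p(\mathbf w_0)|.$$

There are finitely many possible words of labels for $\mathbf w_0,\dots,\mathbf w_M$. Fix one. Each $\mathbf w_j$ is then a fixed affine combination of the initial vertices, and we may assume that the coefficient vectors are distinct. This defines $\mathbf w_j$ and $W_p$ for every $N$-tuple of points. It suffices to treat a fixed ball $B$ and $p$ in a fixed ball $Q\subset\mathcal P$, since countably many such balls exhaust both spaces. Constants $C$ below depend only on $f,n,B,Q$ and the word.

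If $E$ is the edge matrix of $\Delta_0$, each difference $\mathbf w_i-\mathbf w_j$ has the form $E\mathbf b$ with a fixed $\mathbf b\ne0$. The least singular value of $E$ is at least $|\det E|/\|E\|^{n-1}$. Hence

$$\min_{i\ne j}\|\mathbf w_i-\mathbf w_j\|\ge\operatorname{vol}(\Delta_0)/C.\tag{3.5}$$

For $0<\sigma\le1$, let $Y_\sigma\subset B^N$ consist of the tuples whose points $\mathbf w_j$ lie in $B$ and are at least $\sigma$ apart. Fix such a tuple. The polynomials

$$\prod_{i\ne j}\frac{\langle\mathbf x-\mathbf w_i,\mathbf w_j-\mathbf w_i\rangle}{\|\mathbf w_j-\mathbf w_i\|^2}$$

belong to $\mathcal P$ and have norm at most $C\sigma^{-M}$. The $j$th equals 1 at $\mathbf w_j$ and vanishes at the other points. Thus the linear part of the affine map

$$p\mapsto\big(f_p(\mathbf w_j)-f_p(\mathbf w_0)\big)_{j=1}^M$$

has a right inverse of norm at most $C\sigma^{-M}$. Its $M$ singular values are at least $\sigma^M/C$. Therefore the set of $p\in Q$ with $W_p\le t$ at this tuple has measure at most $Ct^M\sigma^{-M^2}$.

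Put $\eta=\sigma^{M^2+1}$, and choose an $\eta$-net in $Y_\sigma$ with at most $C\eta^{-nN}$ points. The function $W_p$ is Lipschitz in the tuple, uniformly for $p\in Q$. So if $W_p\le\eta$ somewhere on $Y_\sigma$, then $W_p\le C\eta$ at a point of the net. All such $p$ lie in a set of measure at most

$$C\eta^{M-nN}\sigma^{-M^2}=C\sigma.$$

Take $\sigma=2^{-l}$. By the Borel-Cantelli lemma, for almost every $p\in Q$ there is $l_0$ such that $W_p>2^{-l(M^2+1)}$ on $Y_{2^{-l}}$ for all $l\ge l_0$. Given $\Delta_0$, use the least $l\ge l_0$ for which $2^{-l}$ is at most the right side of (3.5). Since volumes in $B$ are bounded, this gives the result. $\square$

**Corollary 3.3** *Let $f$ be strongly convex and $\alpha=1$. For almost every sufficiently small $p\in\mathcal P$, the method applied to $f_p$ has no infinite run of reflections and satisfies $D(\Delta_k)\to0$, from every nondegenerate initial simplex.*

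*Proof* The Hessian of $f_p-f$ is bounded on $\mathbb R^n$ by a constant times $\|p\|$. So $f_p$ is strongly convex for small $p$, and its iterates stay in a ball. Reflections with $\alpha=1$ preserve volume. By Theorem 3.2, an infinite run of them would force $F\to-\infty$. Corollary 2.6(ii) now applies. $\square$

## 4 Termination with adaptive parameters

### 4.1 Iteration bounds

Consider the stopping test

$$f_{n+1}-f_1\le\varepsilon_f\quad\text{and}\quad D(\Delta)\le\varepsilon_x.\tag{4.1}$$

It implies the tolerance test of `FMINSEARCH` described in [3]. If $f$ is uniformly convex, (2.1) and (2.2) show that (4.1) holds whenever

$$H\le\varepsilon:=\frac1N\min\{\varepsilon_f,\ \rho(\varepsilon_x)/2\}.$$

For $\alpha\ne1$, Theorem 2.4 therefore gives termination within $O(\varepsilon^{-1}\log^n(1/\varepsilon))$ iterations. The hypothesis on $f$ is the same as for (1.2), and the bound is uniform over all initial simplices in a given level set.

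In the smooth case the bound is polynomial in $n$. Consider the range

$$\tfrac12\le\alpha\le2,\quad\alpha\ne1,\qquad1<\beta\le2,\qquad\tfrac12\le\gamma,\gamma'\le\tfrac34.\tag{4.2}$$

It includes the standard expansion and contraction parameters, as well as the adaptive values $\beta=1+2/n$ and $\gamma=\gamma'=\frac34-\frac1{2n}$ of [3].

**Corollary 4.1** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and assume (4.2). The total number of iterations at which (4.1) fails is at most*

$$\frac{17\,(L/\mu)\,(n+1)^2\,(f^0-f_*)}{|1-\alpha|\,\min\{\varepsilon_f,\ \mu\varepsilon_x^2/4\}}.$$

*Each iteration uses at most two new function values.*

*Proof* Under (4.2), we have $\theta\ge3/20$ and $K\le5$. Hence $\omega\ge3\mu|1-\alpha|/(40L)$. Each failure of (4.1) contributes more than $\min\{\varepsilon_f,\mu\varepsilon_x^2/4\}/N$ to the sum in (2.9), and $F(\Delta_0)\le Nf^0$. The last assertion holds because there are no shrinks. $\square$

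### 4.2 A lower bound

The power $\varepsilon_x^{-2}$ cannot be improved over the whole range (4.2).

**Example 4.2** Take $f(\mathbf x)=\|\mathbf x\|^2$, $\beta=1+2/n$ and $\alpha=1/\beta$. Let $\lambda$ be the root chosen in the proof of Proposition 3.1 for reflection parameter 1. By (3.3), $|\lambda|=1$. For $0<\varepsilon<1/5$, put

$$y_k=1-5k\varepsilon^2/N,\qquad\mathbf u_k=(\varepsilon\lambda^k,y_k,0,\dots,0).$$

Suppose that $y_{k+N}\ge1/2$. In the simplex with vertices $\mathbf u_k,\dots,\mathbf u_{k+n}$, the worst vertex is $\mathbf u_k$ and the expansion point is $\mathbf x(1)=\mathbf u_{k+N}$.

The reflection point lies between these two points, so its first component has modulus at most $\varepsilon$. Its $y$-component is positive and smaller than $y_{k+n}$, because $(1+\alpha)N/2=N^2/(n+2)>n$. Hence $f_r<f_1$. Also,

$$\psi(1)\ge5\varepsilon^2>4\varepsilon^2+25\varepsilon^4\ge4\|\mathbf d\|^2.$$

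By (3.4), $\psi'(1)>0$, so the expansion is accepted.

This continues for at least $N/(20\varepsilon^2)$ iterations, all with $D\ge\varepsilon|1-\lambda|>\varepsilon$, while $f^0<2$. The inequalities that determine the steps are strict, so the same holds for a nearby nondegenerate initial simplex.

## 5 Final remarks and further questions

On smooth strongly convex functions, any fixed $\alpha\ne1$ makes every Nelder-Mead step a sufficient descent step for the functional $\Phi$. The standard and adaptive methods of [3] have $\alpha=1$, where Proposition 3.1 rules out such a uniform statement. For those methods our positive results are Theorem 2.1, the conditional part of Corollary 2.6, and the generic results of Section 3. The last of these confirm the conjecture of [3] only for almost every perturbation of a given objective.

Our bounds concern the size of the simplex and the stopping test. They do not show that the simplices converge to a point, or that the limiting value is $f_*$. McKinnon's examples [10] show that a small simplex need not be near a minimizer. We have also not tested numerically whether moving $\alpha$ away from 1 helps in practice.

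We do not know whether the power of the logarithm in Theorem 2.4 can be lowered, or whether the factor $L/\mu$ in (2.9) is necessary. The best dependence on $n$ in Corollary 4.1 also remains to be determined.
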